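# The cost of admissibility in multi-target linear shrinkage of a normal precision matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** Multi-target linear shrinkage combines the inverse of the sample covariance matrix with several targets, using weights computed from the data. We ask which weight rules give an admissible estimator, and how accurate such an estimator can be. The data are centred normal with $n\ge p+4$, the loss is the squared Frobenius norm, and the targets span a fixed space of symmetric matrices of codimension at least two. We show that admissible weights can use only the determinant of the sample covariance matrix and its inner products with the targets. If the weights are also nonnegative and sum to one, the estimate never falls below $(p+3)/n$ times some average of the targets, so its risk relative to the sample precision matrix is unbounded. For unrestricted weights, $o(p)$ targets including the identity, and $p/n\to c\in(0,1)$, we find the smallest worst-case excess over the oracle in relative risk. It tends to zero among all rules and to $\{(1-c)/(1+c)\}^2$ among admissible ones. For a fixed number of bounded, uniformly linearly independent targets, admissibility also excludes consistent estimation of the oracle weights, even over well-conditioned covariance matrices.

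**Keywords:** admissibility; data-driven weights; Frobenius norm; multiple target matrices; precision matrix

## 1. Introduction

Portfolio selection and discriminant analysis both require an estimate of the precision matrix. The inverse of the sample covariance matrix $S$ is a poor one when the dimension $p$ is comparable to the sample size $n$, and the simplest remedy is to average it with a target.

High-dimensional linear shrinkage was developed by Ledoit and Wolf [1] for the covariance matrix and by Bodnar et al. [2] for its inverse. Several covariance targets were combined by Lancewicki and Aladjem [3] and Gray et al. [4]. Xue and Wang [5] proposed the multi-target estimator of the precision matrix, with weights that estimate the loss-minimizing, or oracle, weights. Nonlinear shrinkage can reduce the limiting loss further, see Ledoit and Wolf [6] and Bodnar et al. [7]. A comparison of limits does not, however, decide whether an estimator is admissible, that is, whether it is free of any uniform improvement at the given sample size.

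The closest finite-sample work concerns the identity target. Efron and Morris [8] and Haff [9,10] constructed random mixtures of $S^{-1}$ and $I$ that dominate multiples of $S^{-1}$, and Haff [10] showed that his earlier mixtures are in turn dominated by other mixtures. For a normal mean, such a sequence of improvements can end well. Strawderman [11] found an admissible estimator that dominates the observation and is a data-driven convex combination of the observation and a target. George [12] developed dominating estimators with several targets. We know of no work on whether the weights of a precision matrix estimator can be both admissible and well adapted to the data.

This paper shows that they cannot, for normal data and under the conditions on the targets stated below, and it determines what admissibility costs. The results cover all measurable weight rules. Section 2 gives three finite-sample theorems and two high-dimensional ones. Section 3 applies them to estimated targets and to a factor model. The proofs are in the appendix.

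## 2. Admissible multi-target linear shrinkage estimators

Let $\mathbb S$ be the space of symmetric $p\times p$ matrices, with $\langle A,B\rangle=\operatorname{tr}(AB)$ and $\|A\|^2=\langle A,A\rangle$. Let $\mathbb S_+$ be the positive definite cone and $|A|$ the determinant. We observe $S$, where $nS\sim W_p(n,\Sigma)$, and estimate $\Theta=\Sigma^{-1}\in\mathbb S_+$ with risk $R(\delta,\Theta)=\mathrm E\|\delta(S)-\Theta\|^2$. Admissibility always refers to the class of all estimators. The performance measure of [5] is

$$\mathrm{PRIAL}(\delta,\Theta)=1-R(\delta,\Theta)/R(S^{-1},\Theta).$$

Let $\Pi_1,\dots,\Pi_k\in\mathbb S_+$ be nonrandom targets, $\mathcal V$ their span, and $P$ the orthogonal projection of $\mathbb S$ onto $\mathcal V$. Throughout we assume

$$n\ge p+4,\qquad \dim\mathcal V\le p(p+1)/2-2. \tag{1}$$

The first condition makes the risk of $S^{-1}$ finite. Let $\mathcal L$ be the class of estimators

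$$\delta(S)=\alpha(S)S^{-1}+T(S),\qquad T(S)=\omega_1(S)\Pi_1+\cdots+\omega_k(S)\Pi_k,$$

with arbitrary measurable real weights. Let $\mathcal C\subset\mathcal L$ be the subclass with nonnegative weights summing to one. This is the restriction placed on the weights in Equation (1) of [5].

We use the complete class theorem for the natural parameter of an exponential family, due to Berger and Srinivasan [13]; see also Brown [14, Chapter 4]. For the Wishart family it reads as follows.

**Lemma 1.** *If $\delta$ is admissible, there is a nonzero measure $\eta$ on the closure of $\mathbb S_+$ such that $L(S)=\int e^{-n\langle\Theta,S\rangle/2}\eta(d\Theta)$ is finite on $\mathbb S_+$ and $\delta=\nabla\varphi$ almost everywhere, where $\varphi=-(2/n)\log L$.*

The function $\varphi$ is smooth and concave. Few members of $\mathcal L$ are gradients, and this restricts the statistics that the weights may use.

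**Theorem 1.** *Assume (1) and let $\delta\in\mathcal L$ be admissible. Then there is a smooth function $F$ such that, almost everywhere,*

$$(\alpha(S),T(S))=\nabla F(\log|S|,PS).$$

*If the targets are linearly independent and the weights sum to one, the weights are functions of the $k$ likelihood ratio statistics $\operatorname{tr}(\Pi_iS)-\log|\Pi_iS|-p$.*

Admissible data-driven rules do exist. The next lemma obtains some by mixing over targets, as in [4,12].

**Lemma 2.** *Let $a$ be an integer with $0\le a\le n-p-4$, and let $\pi$ be a probability measure on $\mathcal V\cap\mathbb S_+$ with finite second moment. Then the following estimator is admissible:*

$$\frac an S^{-1}+\frac{\int T\,|T|^{(n-a)/2}e^{-n\langle T,S\rangle/2}\,\pi(dT)}{\int |T|^{(n-a)/2}e^{-n\langle T,S\rangle/2}\,\pi(dT)}. \tag{2}$$

Estimator (2) lies in $\mathcal C$ when $\pi$ is carried by the matrices $(1-a/n)\Pi_i$. One would like a rule that abandons the targets when the data show that all of them are far too large. No admissible convex rule does so.

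**Theorem 2.** *Assume (1) and let $\delta\in\mathcal C$ be admissible. For almost every $S$ there is a convex combination $\bar\Pi(S)$ of the targets such that*

$$\delta(S)\succeq\frac{p+3}{n}\,\bar\Pi(S). \tag{3}$$

*Consequently $\inf_\Theta\mathrm{PRIAL}(\delta,\Theta)=-\infty$. In particular, no admissible member of $\mathcal C$ dominates $S^{-1}$.*

The reason is that a likelihood ratio statistic does not distinguish a very large $S$ from a nearly singular one. Admissibility forces shrinkage in the second case, and hence also in the first. The constant in (3) cannot be raised above $(p+4)/n$, as (2) shows with $k=1$ and $a=n-p-4$.

We next allow unrestricted weights. Call a subspace $U_1\subset\mathbb R^p$ *separating* if the only $T\in\mathcal V$ with $u'Tu=0$ for all $u\in U_1$ is $T=0$. Let $r$ be the smallest dimension of a separating subspace. The functionals $T\mapsto u'Tu$ span the dual of $\mathcal V$, so

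$$r\le\dim\mathcal V\le r(r+1)/2.$$

For positive semidefinite $\Theta$, let $R^+(\delta,\Theta)$ be the upper limit of $R(\delta,\Theta')$ as $\Theta'\to\Theta$ within $\mathbb S_+$. With constant weights the risk is a polynomial in $\Theta$, which we use for singular $\Theta$ too.

**Theorem 3.** *Assume (1) and $r\le p-2$. Let $U$ be a subspace of dimension $r+1$ containing a separating subspace of dimension $r$. For every admissible $\delta\in\mathcal L$ there are constants $\bar\alpha\in\mathbb R$ and $\bar T\in\mathcal V$ such that*

$$R^+(\delta,\Theta)\ge R(\bar\alpha S^{-1}+\bar T,\Theta)$$

*for all positive semidefinite $\Theta$ that vanish on $U$. If $\mathrm{PRIAL}(\delta,\cdot)$ is bounded below, then $\bar T=0$.*

The constants do not depend on $\Theta$. Thus $r+1$ directions of sufficiently large variance can remove all benefit of estimating the weights. For a single target, two directions suffice.

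To measure the cost, define the oracle risk and the largest shortfall in PRIAL by

$$R^*(\Theta)=\mathrm E\min_{\alpha\in\mathbb R,\,T\in\mathcal V}\|\alpha S^{-1}+T-\Theta\|^2,\qquad \mathrm{Reg}(\delta)=\sup_{\Theta\in\mathbb S_+}\frac{R(\delta,\Theta)-R^*(\Theta)}{R(S^{-1},\Theta)}.$$

**Theorem 4.** *Let $p/n\to c\in(0,1)$, $I\in\mathcal V$ and $r=o(p)$. Then*

$$\inf_{\delta\in\mathcal L}\mathrm{Reg}(\delta)\to0,\qquad \inf_{\delta\in\mathcal L,\ \delta\ \mathrm{admissible}}\mathrm{Reg}(\delta)\to\Big(\frac{1-c}{1+c}\Big)^2.$$

*With $X=(n-p-1)S^{-1}/n$ and $a=\lfloor n(1-c)/(1+c)\rfloor$, the two limits are attained by*

$$\hat\delta=PX+\Big(1-\frac{(\operatorname{tr}X)^2}{(n-p)\|X-PX\|^2}\Big)_+(X-PX),\qquad \delta^\circ=\frac anS^{-1}+\frac{p(n-a)+2}{1+n\operatorname{tr}S}\,I,$$

*respectively.*

The rule $\hat\delta$ is a variant of the plug-in rules of [2,5]. The first limit shows that the second is caused by admissibility alone.

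The supremum in Theorem 4 includes badly conditioned matrices. A conflict remains under the spectral assumptions of [5]. Let $\alpha^*$ be the weight of $S^{-1}$ in the loss-minimizing combination whose real weights sum to one. This is $1-\sum_i\omega_i^*$ in Equation (2) of [5].

**Theorem 5.** *Let $p/n\to c\in(0,1)$ with $k$ fixed. Assume that the targets have bounded spectral norms and that the smallest eigenvalue of $(p^{-1}\operatorname{tr}\Pi_i\Pi_j)_{i,j}$ is bounded away from zero. Suppose that $\delta_n\in\mathcal L$, with weight $\alpha_n$ on $S^{-1}$, is admissible for infinitely many $n$. Then there are $\varepsilon>0$ and matrices $\Sigma_n$, with spectra in a fixed compact subset of $(0,\infty)$ and convergent spectral distributions, such that*

$$\limsup_{n\to\infty}\Pr\big(\varepsilon\le\alpha^*\le1-\varepsilon,\ |\alpha_n-\alpha^*|\ge\varepsilon\big)\ge\tfrac12 .$$

*The same holds for the oracle without the sum constraint. In particular, the estimator in Equation (8) of [5] is inadmissible for all large $n$.*

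## 3. Examples and numerical values

### 3.1. Estimated targets

The weights in $\mathcal L$ are arbitrary, so the class also contains every estimator whose targets are estimated within $\mathcal V$. Seven of the nine targets in Table 1 of [5], all but $\hat\Pi_6$ and $\hat\Pi_9$, are diagonal or Toeplitz. Let $\mathcal V$ be the sum of these two spaces and put $m=\lceil\sqrt p\rceil$. We claim that $r\le4m$.

The indices $1,\dots,m$ and $p,p-m,p-2m,\dots$ realize every lag from $1$ to $p-1$. If the bilinear form of $T\in\mathcal V$ vanishes on the corresponding coordinate vectors, $T$ is therefore diagonal. Now add the vectors $(1^e,2^e,\dots,p^e)'$ for $e=0,1,\dots,m-1$ and $e=m,2m,\dots,(m-1)m$. They give $\sum_jT_{jj}j^e=0$ for all $0\le e<p$, so $T=0$.

Hence Theorem 4 applies to any estimated diagonal and Toeplitz targets.

### 3.2. A factor model

Under the conditions of Theorem 4, let $\Theta_0$ be the orthogonal projection onto $U^\perp$. It is the limit of precision matrices of models with unit noise variances and $r+1$ increasingly strong factors. Near $\Theta_0$ the identity is an almost perfect target, and the oracle PRIAL tends to 100%.

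Take an admissible member of $\mathcal L$ whose PRIAL is bounded below. By Theorem 3 and minimization of (A3) below, there are matrices arbitrarily near $\Theta_0$ at which its PRIAL is at most

$$1-\frac{(1-c)^3}{1+c-c^2}+o(1).$$

**Table 1** evaluates the limits at the ratios used in Table 2 of [5]. No simulation is involved.

**Table 1.** Limiting values in percent.

| $c$ | 5/6 | 1/2 | 1/3 | 1/5 |
|---|---|---|---|---|
| Smallest worst-case PRIAL shortfall of an admissible rule | 0.8 | 11.1 | 25.0 | 44.4 |
| The above bound on the PRIAL near $\Theta_0$ | 99.6 | 90.0 | 75.8 | 55.9 |

## 4. Conclusions

For normal data and Frobenius loss, and under the stated conditions on the targets, a linear shrinkage estimator cannot both be admissible and follow its oracle. With convex weights, admissibility makes the relative risk unbounded. With free weights, it costs $\{(1-c)/(1+c)\}^2$ in worst-case PRIAL. Admissible improvements of the plug-in estimators must therefore, for large $n$, be sought outside the linear class.

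The proofs do not construct such an improvement or give its size. They also leave open the case of estimated targets that range over a curved set, such as $\hat\Pi_6$ and $\hat\Pi_9$ of [5].

## References

1. Ledoit O, Wolf M. A well-conditioned estimator for large-dimensional covariance matrices. J. Multivar. Anal. 2004; 88: 365–411.
2. Bodnar T, Gupta AK, Parolya N. Direct shrinkage estimation of large dimensional precision matrix. J. Multivar. Anal. 2016; 146: 223–236.
3. Lancewicki T, Aladjem M. Multi-target shrinkage estimation for covariance matrices. IEEE Trans. Signal Process. 2014; 62: 6380–6390.
4. Gray H, Leday GGR, Vallejos CA, Richardson S. Shrinkage estimation of large covariance matrices using multiple shrinkage targets. arXiv:1809.08024, 2018.
5. Xue Y, Wang L. Multi-target linear shrinkage estimation of large precision matrix. Financial Statistical Journal. 2024; 7(2): 9912.
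6. Ledoit O, Wolf M. Nonlinear shrinkage estimation of large-dimensional covariance matrices. Ann. Stat. 2012; 40: 1024–1060.
7. Bodnar T, Derumigny A, Parolya N. Higher-order nonlinear shrinkage estimation of large-dimensional covariance and precision matrices. arXiv:2612.04254, 2026.
8. Efron B, Morris C. Multivariate empirical Bayes and estimation of covariance matrices. Ann. Stat. 1976; 4: 22–32.
9. Haff LR. Minimax estimators for a multinormal precision matrix. J. Multivar. Anal. 1977; 7: 374–385.
10. Haff LR. Estimation of the inverse covariance matrix: random mixtures of the inverse Wishart matrix and the identity. Ann. Stat. 1979; 7: 1264–1276.
11. Strawderman WE. Proper Bayes minimax estimators of the multivariate normal mean. Ann. Math. Stat. 1971; 42: 385–388.
12. George EI. Minimax multiple shrinkage estimation. Ann. Stat. 1986; 14: 188–205.
13. Berger JO, Srinivasan C. Generalized Bayes estimators in multivariate problems. Ann. Stat. 1978; 6: 783–801.
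14. Brown LD. Fundamentals of Statistical Exponential Families. Institute of Mathematical Statistics; 1986.
15. Brown LD. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. Ann. Math. Stat. 1971; 42: 855–903.
16. Berger JO. Improving on inadmissible estimators in continuous exponential families with applications to simultaneous estimation of gamma scale parameters. Ann. Stat. 1980; 8: 545–571.
17. Muirhead RJ. Aspects of Multivariate Statistical Theory. Wiley; 1982.
18. von Rosen D. Moments for the inverted Wishart distribution. Scand. J. Stat. 1988; 15: 97–109.

## Appendix

We use the following property of a Wishart matrix $W\sim W_p(n,\Theta^{-1})$ [17, Theorem 3.2.10]. For an index set $J$ of size $j$, the inverse of $(W^{-1})_{JJ}$ has the law $W_j(n-p+j,(\Theta_{JJ})^{-1})$ and is independent of the entries of $W$ outside $J\times J$.

**Proof of Theorem 1.** Put $V(S)=(\log|S|,PS)$. Since $\mathcal V$ contains a positive definite matrix, each nonempty slice $\{S\in\mathbb S_+:PS=t\}$ is bounded. On the slice, $\log|S|$ attains its maximum $M(t)$ at a single point, characterized by $S^{-1}\in\mathcal V$. The function $M$ is concave, so

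$$\mathcal O=\{(\ell,t):t\in P\mathbb S_+,\ \ell<M(t)\}$$

is open and convex.

Off the closed null set $\{S^{-1}\in\mathcal V\}$, the map $V$ is a submersion onto $\mathcal O$. Its fibre over $(\ell,t)$ is the relative boundary of the compact convex set $\{S\in\mathbb S_+:PS=t,\ \log|S|\ge\ell\}$. By (1), this set has dimension at least two, so the fibre is connected.

The normal space of the fibre at $S$ is $\mathbb RS^{-1}+\mathcal V$. By Lemma 1, $\nabla\varphi$ belongs to it almost everywhere, and by continuity wherever $S^{-1}\notin\mathcal V$. Hence $\varphi$ is constant on fibres, and $\varphi=F\circ V$ with $F$ smooth on $\mathcal O$. The chain rule gives $(\alpha,T)=\nabla F$.

For independent targets, use the coordinates $t_i=\operatorname{tr}(\Pi_iS)$. The sum constraint becomes $\partial_\ell F+\sum_i\partial_{t_i}F=1$. As $\mathcal O$ is convex, $\nabla F$ is constant along every line with direction $(1,\dots,1)$. It therefore depends only on the differences $t_i-\ell$. □

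**Proof of Lemma 2.** Draw $T$ from $\pi$, then $W\sim W_p(n-a,T^{-1})$, and then a $p\times a$ matrix $Z$ with independent $N(0,W^{-1})$ columns. Put $\Theta=T+ZZ'$. As a function of $W$, the joint density is proportional to $|W|^{(n-p-1)/2}e^{-\langle\Theta,W\rangle/2}$. Thus $W=nS$ follows our model, with a proper prior on $\Theta$.

The posterior mean is $aW^{-1}+\mathrm E(T\mid W)$, which is (2). Since $n-a\ge p+4$, we have $\mathrm E\|\Theta\|^2<\infty$. So (2) is the almost everywhere unique Bayes rule and has finite Bayes risk. It is therefore admissible. □

**Proof of Theorem 2.** Take $\delta=\nabla\varphi$, and let $K$ be the convex hull of the targets. By continuity, $\nabla F=(\alpha,T)$ satisfies $0\le\alpha\le1$ and $T\in(1-\alpha)K$ throughout $\mathcal O$. Fix $S_0$ with $S_0^{-1}\notin\mathcal V$, and put $(\ell_0,t_0)=V(S_0)$ and $b=(p+3)/n$.

*Step 1.* We claim that

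$$\limsup_{x\to\infty}F(\ell_0-x,t_0)/x\ge-(1-b). \tag{A1}$$

Otherwise there is $a>n-p-3$ with $F(\ell,t_0)\le a\ell/n$ for all sufficiently negative $\ell$. The gradient of $F$ in $t$ is bounded and $\mathcal O$ is convex. Hence, on bounded sets, $L(S)$ is at least a positive multiple of $|S|^{-a/2}$ when $|S|$ is small. We now improve the entry $\delta_{11}$ by the differential inequality method of [15,16].

Condition on all entries of $S$ except $S_{11}$. Put $u=1/(S^{-1})_{11}$ and $\theta=\Theta_{11}$. Then $u$ is a translate of $S_{11}$, is proportional to $|S|$, and has density proportional to $u^{(n-p-1)/2}e^{-n\theta u/2}$. Write this expression as $mw$, where

$$m=u^{(n-p-1)/2}L,\qquad w=e^{-n\theta u/2}/L,\qquad w'=\tfrac n2(\delta_{11}-\theta)w.$$

Because $a>n-p-3$, the integral $\Psi(u)=\int_0^u dv/m(v)$ is finite. Define $g=-2/(nm\Psi)$, so that $(mg)'=\frac n2mg^2$.

Since $0\le\delta_{11}\le1/u+C$, we have $m(v)\le Cm(u)$ for $u-\min(u/2,1)\le v\le u$. It follows that $|g|\le C(1+1/u)$, with $C$ independent of the conditioning variables. As $n\ge p+4$, $g$ is square integrable and $gmw$ vanishes at $0$ and $\infty$. Integration by parts gives

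$$\mathrm E[(\delta_{11}-\theta)g]=-\mathrm Eg^2.$$

Replacing $\delta_{11}$ by $\delta_{11}+g$ thus lowers the risk by $\mathrm Eg^2>0$ at every $\Theta$. This contradiction proves (A1).

*Step 2.* Let $H\succeq0$ be nonzero, $h=\min_i\langle\Pi_i,H\rangle>0$ and $S_x=S_0+xH$. The matrix $S_x^{-1}$ is rational in $x$, so $V(S_x)\in\mathcal O$ for all but finitely many $x>0$. Along the segment from $(\ell_0-xh,t_0)$ to $V(S_x)$, parametrized by $[0,1]$, the derivative of $F$ is

$$\alpha\,(xh+\log|S_x|-\ell_0)+x\langle T,H\rangle\ge\alpha xh+(1-\alpha)xh=xh.$$

Hence $\varphi(S_x)\ge F(\ell_0-xh,t_0)+xh$, and (A1) gives $\limsup_x\varphi(S_x)/x\ge bh$.

By concavity, $\varphi(S_x)\le\varphi(S)+\langle\delta(S),S_x-S\rangle$ for every $S$. Therefore

$$\langle\delta(S),H\rangle\ge b\min_i\langle\Pi_i,H\rangle\qquad\text{for all }H\succeq0.$$

By separation, $\delta(S)$ belongs to the closed convex set $bK+\overline{\mathbb S}_+$, which is (3). As $\Theta\to0$, the risk of $\delta$ stays bounded away from zero, while that of $S^{-1}$ tends to zero. □

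**Lemma A1.** *Let the random vector $Y$ have a density on an open set. If smooth maps $\Phi_m$ tend to the identity locally uniformly there, together with their first derivatives, then the law of $\Phi_m(Y)$ tends to that of $Y$ in total variation.*

**Proof.** On a closed ball inside the set, $\Phi_m$ is eventually injective and its Jacobian tends uniformly to one. A change of variables proves the claim for continuous densities supported inside the ball. Such functions span a dense subspace of $L^1$, and taking images contracts total variation. □

**Proof of Theorem 3.** Choose orthonormal coordinates in which the first $r$ axes span the separating subspace and the first $r+1$ span $U$. The function $R^+$ is upper semicontinuous, so it suffices to treat $\Theta=0\oplus\Theta_3$ with $\Theta_3$ positive definite of order $p-r-1$. We may assume that $R^+$ is finite at one such matrix, since otherwise the inequality is trivial.

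Let $nS_0\sim W_p(n,I)$, and let $s$ be independent of $S_0$ and uniform on $(1/2,1)$. Put

$$\Sigma_m=m^4I_r\oplus m^{2s}\oplus\Theta_3^{-1},\qquad S=\Sigma_m^{1/2}S_0\Sigma_m^{1/2}.$$

As $m\to\infty$, $\Sigma_m^{-1}\to\Theta$ uniformly in $s$, and $S^{-1}\to Z(S_0):=\Theta^{1/2}S_0^{-1}\Theta^{1/2}$. The matrix $Z=Z(S_0)$ is independent of $(s,A)$, where $A$ is the leading $r\times r$ block of $S_0$.

The map $A\mapsto P(A\oplus0)$ is onto $\mathcal V$, because its adjoint is injective by separation. Let $J$ be a linear right inverse, and define

$$\tilde s=s+\frac{\log|S_0|-\log|\Theta_3|}{2\log m},\qquad \tilde A=A+JP\big(m^{-4}S-A\oplus0\big).$$

Let $\tilde S_0$ be $S_0$ with $A$ replaced by $\tilde A$. Then $V(S)=v_m(\tilde s,\tilde A)$, where

$$v_m(s,A)=\big((4r+2s)\log m,\ m^4P(A\oplus0)\big)$$

does not involve $\Theta$.

On compact sets, $m^{-4}S-A\oplus0$ and its first derivatives in $(s,S_0)$ are $O(m^{-1}\log m)$. Lemma A1 therefore applies to $(s,S_0)\mapsto(\tilde s,\tilde S_0)$. Extend $\nabla F$ by zero outside $\mathcal O$ and put $G_m=\nabla F(v_m(s,A))$. By Theorem 1, the total variation distance between the laws of

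$$\big((\alpha(S),T(S)),\,Z(\tilde S_0)\big)\quad\text{and}\quad(G_m,Z)$$

tends to zero. Also $S^{-1}-Z(\tilde S_0)\to0$ almost surely. The variable $G_m$ is independent of $Z$, and its law does not depend on $\Theta$.

The matrix $Z$ is nonzero and vanishes on the separating subspace, so $\operatorname{dist}(Z,\mathcal V)>0$. At a point where $R^+$ is finite, $\delta(S)$ is tight. Since $|\alpha(S)|\operatorname{dist}(S^{-1},\mathcal V)\le\|\delta(S)\|$, the weights are tight, and hence so is $G_m$. Choose a subsequence along which $G_m$ converges in law to $(\alpha_\infty,T_\infty)$. Fatou's lemma gives, for every $\Theta$ under consideration,

$$R^+(\delta,\Theta)\ge\mathrm E\|\alpha_\infty Z+T_\infty-\Theta\|^2,$$

with $(\alpha_\infty,T_\infty)$ independent of $Z$.

The right side is finite at one point. Projecting onto $\mathcal V^\perp$ and using independence shows that $\alpha_\infty$ is square integrable, and then so is $T_\infty$. Jensen's inequality proves the claim with $\bar\alpha=\mathrm E\alpha_\infty$ and $\bar T=\mathrm ET_\infty$. If the PRIAL is bounded below, then $\|\bar T\|^2\le R^+(\delta,0)=0$. □

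For the remaining proofs put $\nu=n-p$, $\mu=n/(\nu-1)$ and $\kappa=c/(1-c)$, so that $\mu\to1+\kappa$. Write $X=S^{-1}/\mu=\Theta+N$ and $\sigma^2=\mathrm E\|N\|^2$. Since $\mathrm EN=0$,

$$R(zX,\Theta)=z^2\sigma^2+(1-z)^2\|\Theta\|^2. \tag{A2}$$

**Lemma A2.** *Let $p/n\to c\in(0,1)$. The following hold uniformly over $\|\Theta\|=1$.*

*(a) $\sigma^2=(\operatorname{tr}\Theta)^2/\nu+O(1/n)$ and $\mathrm E(\operatorname{tr}N)^2=O(1/n)$.*

*(b) $\mathrm E\|P_0N\|^2=O(\sqrt d/n)$ for every nonrandom orthogonal projection $P_0$ of $\mathbb S$ of rank $d$.*

*(c) $\operatorname{Var}\|N\|^2\to0$.*

**Proof.** The second moments of the inverse Wishart law [18] give

$$\mathrm E\langle N,B\rangle^2=\frac{2\langle\Theta,B\rangle^2+2(\nu-1)\operatorname{tr}(B\Theta B\Theta)}{\nu(\nu-3)},\qquad B\in\mathbb S.$$

For (a), sum over an orthonormal basis, then take $B=I$, and use $(\operatorname{tr}\Theta)^2\le p$. For (b), sum over an orthonormal basis of the range of $P_0$. The operator $B\mapsto\Theta B\Theta$ has Hilbert–Schmidt norm at most one, so the terms $\operatorname{tr}(B\Theta B\Theta)$ add up to at most $\sqrt d$.

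For (c), let $\theta_i$ be the eigenvalues of $\Theta$. In law, $\|N\|^2=\nu^{-1}\sum_{i,j}\theta_i\theta_jY_{ij}^2$, where $Y=\sqrt\nu\{(\nu-1)W^{-1}-I\}$ and $W\sim W_p(n,I)$. Each principal $4\times4$ block of $W^{-1}$ is the inverse of a $W_4(\nu+4,I)$ matrix. The distinct entries of that block of $Y$ thus converge, with all moments, to independent normal variables. The covariance of $Y_{ij}^2$ and $Y_{kl}^2$ is therefore bounded, and it is $o(1)$ when the index pairs are disjoint. Hence

$$\operatorname{Var}\|N\|^2\le\nu^{-2}\{o(1)(\operatorname{tr}\Theta)^4+C(\operatorname{tr}\Theta)^2\}\to0.\qquad\square$$

**Proof of Theorem 4.** Put $\alpha_0=(1-c)/(1+c)$ and $z_0=1/(1+c)$. Then $z_0/(1+\kappa)=(1-z_0)/\kappa=\alpha_0$. By (A2), $R(S^{-1},\Theta)\ge(\mu-1)^2\|\Theta\|^2$.

*The rule $\hat\delta$.* By scale equivariance we may take $\|\Theta\|=1$. Let $Q$ be the projection onto $\mathcal V^\perp$, and put $A=\|QX\|^2$, $B=\langle QX,\Theta\rangle$ and $\hat\sigma^2=(\operatorname{tr}X)^2/\nu$. The loss of $\hat\delta$ exceeds the oracle loss by

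$$\|PN\|^2+D,\qquad D=\{(A-\hat\sigma^2)_+-B\}^2/A\le2A+2\|Q\Theta\|^2.$$

Since $\dim\mathcal V=o(p^2)$, Lemma A2 gives $\mathrm E\|PN\|^2\to0$.

Given any sequence of parameters, pass to a subsequence with $\|Q\Theta\|^2\to x$ and $\sigma^2\to y$. By Lemma A2, $A\to x+y$, $B\to x$ and $\hat\sigma^2\to y$ in $L^1$. If $x+y=0$, the bound on $D$ gives $\mathrm ED\to0$. Otherwise $D\to0$ in probability, and the same bound gives uniform integrability. Hence $\mathrm{Reg}(\hat\delta)\to0$.

*The lower bound.* Let $\delta\in\mathcal L$ be admissible with finite regret. Its PRIAL is bounded below, so Theorem 3 compares it with $zX$, where $z=\mu\bar\alpha$. Moreover $R^*(\Theta)\le\min\{\sigma^2,\|\Theta-I\|^2\}$, and this bound is continuous in $\Theta$.

First take $\Theta=uu'$ with $u$ a unit vector in $U^\perp$. Then $\sigma^2=O(1/n)$, and (A2) gives

$$\mathrm{Reg}(\delta)\ge(1-o(1))\frac{(1-z)^2}{\kappa^2}-o(1).$$

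Next take for $\Theta$ the projection onto $U^\perp$. Then $\sigma^2/\|\Theta\|^2\to\kappa$ and $\|\Theta-I\|^2=r+1=o(p)$. The relative risk of $zX$ is $1+o(1)$ times

$$\frac{\kappa z^2+(1-z)^2}{\kappa(1+\kappa)^2+\kappa^2}, \tag{A3}$$

and $\mathrm{Reg}(\delta)$ is at least this relative risk minus $o(1)$. All error terms are uniform in $\delta$.

If $z\le z_0$, the first bound is at least $\alpha_0^2-o(1)$. The expression (A3) equals $\alpha_0^2$ at $z_0$ and increases for $z\ge1-c$. Since $z_0>1-c$, it covers the case $z\ge z_0$.

*The rule $\delta^\circ$.* For large $n$ we have $a\le n-p-4$. Then $\delta^\circ$ is (2) with $T=tI$ and $t$ exponential with mean two, so it is admissible. Write $\delta^\circ=zX+\omega I$, where $z=a\mu/n\to z_0$. By (A2), $R(zX,\Theta)=(\alpha_0^2+o(1))R(S^{-1},\Theta)$ uniformly in $\Theta$. Furthermore,

$$R(\delta^\circ,\Theta)-R(zX,\Theta)=\mathrm E\big[\omega\{p\omega-2(1-z)\operatorname{tr}\Theta\}\big]+2z\,\mathrm E[\omega\operatorname{tr}N]. \tag{A4}$$

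The ratio $\xi=\operatorname{tr}S/\operatorname{tr}\Sigma$ is a weighted average of $\chi_n^2/n$ variables. Jensen's inequality gives $\mathrm E\xi^{-1}\ge1$ and $\mathrm E\xi^{-2}\le n^2/\{(n-2)(n-4)\}$. Thus $\xi^{-1}\to1$ in $L^2$, uniformly in $\Sigma$. From $p^2\le\operatorname{tr}\Sigma\operatorname{tr}\Theta$ we obtain

$$0\le p\omega\le(1-\alpha_0+o(1))\,\xi^{-1}\operatorname{tr}\Theta.$$

Now $1-\alpha_0=2(1-z_0)$, so the first term in (A4) is at most $o(1)(\operatorname{tr}\Theta)^2/p\le o(1)\|\Theta\|^2$. The second is $o(1)\|\Theta\|^2$ by the Cauchy–Schwarz inequality and Lemma A2(a). Since $R^*\ge0$, we conclude that $\mathrm{Reg}(\delta^\circ)\le\alpha_0^2+o(1)$. □

**Proof of Theorem 5.** Here we use the coordinates $V(S)=(\log|S|,\operatorname{tr}\Pi_1S,\dots,\operatorname{tr}\Pi_kS)$.

*Step 1: two models.* Let $D_1$ and $D_2$ be diagonal, with entries running cyclically through $(1,6,6)$ and $(2,2,9)$. The two triples have the same sum and the same product. For a Haar orthogonal matrix $O$ and bounded $D$, the variable $\operatorname{tr}(\Pi_iODO')$ has mean $\operatorname{tr}\Pi_i\operatorname{tr}D/p$ and bounded variance. We can therefore fix $O$ such that these traces are within $O(1)$ of their means for all $i$ and $D=D_1^{\pm1},D_2^{\pm1}$.

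For a constant $\lambda$ chosen below, put $\Sigma^{(j)}=\lambda^{-1}OD_jO'$ and $\Theta_j=(\Sigma^{(j)})^{-1}$. The traceless part $\Theta_j^\circ$ of $\Theta_j$ satisfies

$$\langle\Theta_j^\circ,\Pi_i\rangle=O(1),\qquad \frac{p\|\Theta_j^\circ\|^2}{(\operatorname{tr}\Theta_j)^2}\to v_j,\qquad v_1=\frac{25}{32},\quad v_2=\frac{49}{200}.$$

The means of $V(S)$ in the two models differ by $O(1)$. Its variances are bounded, since $\operatorname{Var}\operatorname{tr}(\Pi S)=2\operatorname{tr}\{(\Pi\Sigma)^2\}/n$ and $|nS|/|\Sigma|$ is a product of independent $\chi^2_n,\dots,\chi^2_{n-p+1}$ variables. Thus $V(S)=\bar v_n+O_P(1)$ in both models, for one nonrandom vector $\bar v_n$.

*Step 2: the oracle weights differ.* For the constrained oracle, put $T_0=\Pi_1$ and $\mathcal D=\operatorname{span}\{\Pi_i-\Pi_1\}$. For the unconstrained one, put $T_0=0$ and $\mathcal D=\mathcal V$. Let $Q$ be the projection onto $\mathcal D^\perp$ and $q_n=\|QI\|^2/p\in[0,1]$. In model $j$, Lemma A2 gives

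$$\alpha^*=\frac{\langle Q(\Theta_j-T_0),Q(S^{-1}-T_0)\rangle}{\|Q(S^{-1}-T_0)\|^2}=(1-c)\frac{v_j+q_n}{v_j+q_n+\kappa}+O(1/\lambda)+o_P(1).$$

Fix $\lambda$ large. There are then $\varepsilon>0$ and numbers $b_n$ such that, with probability tending to one, $\alpha^*\in[b_n+\varepsilon,1-\varepsilon]$ in model 1 and $\alpha^*\in[\varepsilon,b_n-\varepsilon]$ in model 2. This remains true uniformly under perturbations of $\Sigma^{(j)}$ of spectral norm $O(p^{-1/2})$.

*Step 3: $V$ cannot separate the perturbed models.* By Step 1, the Gram matrix of $\Theta_j,\Pi_1,\dots,\Pi_k$, divided by $p$, has a bounded inverse. For $u=(u_0,\dots,u_k)$ in the unit ball, let $K(u)$ be the element of their span with

$$\langle K(u),\Theta_j\rangle=pu_0,\qquad\langle K(u),\Pi_i\rangle=pu_i.$$

It is linear in $u$ and has bounded spectral norm. Put $A_u=\exp\{K(u)\Theta_j/(2\sqrt p)\}$. If $S$ comes from model $j$, then $S_u=A_uSA_u'$ is a sample covariance matrix for $A_u\Sigma^{(j)}A_u'$. We have

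$$\log|S_u|=\log|S|+\sqrt p\,u_0,$$

$$\operatorname{tr}(\Pi_iS_u)=\operatorname{tr}(\Pi_iS)+p^{-1/2}\operatorname{tr}(\Pi_iK(u)\Theta_jS)+O_P(1).$$

The remainder bound is uniform in $u$ and also holds for its derivatives in $u$. The linear form $p^{-1}\operatorname{tr}(\Pi_iK(u)\Theta_jS)$ has mean $u_i$, and its coefficients have variance $O(p^{-2})$. Hence $u\mapsto(V(S_u)-\bar v_n)/\sqrt p$ tends to the identity in $C^1$, in probability.

Let $u$ be uniform on the ball. By Lemma A1, applied conditionally on $S$, the law of $(V(S_u)-\bar v_n)/\sqrt p$ tends in total variation to the uniform law, for both values of $j$.

*Step 4: conclusion.* When $\delta_n$ is admissible, $\alpha_n$ is a function of $V$ by Theorem 1. The probability of $\alpha_n<b_n$ in the first mixture and that of $\alpha_n\ge b_n$ in the second then add up to $1-o(1)$. For one value of $j$ and infinitely many $n$, there is therefore a point $u_n$ at which $\alpha_n$ lies on the wrong side of $b_n$ with probability at least $1/2-o(1)$. Take $\Sigma_n=A_{u_n}\Sigma^{(j)}A_{u_n}'$ for these $n$, and $\Sigma_n=\Sigma^{(j)}$ otherwise. Step 2 gives the inequality in the theorem.

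Finally, the weight of $S^{-1}$ in Equation (8) of [5] is $1-\sum_i\tilde\omega_i$, truncated to $[0,1]$. In the notation of that paper, $\widetilde\Omega-\Omega^*=A_n^{-1}(\widehat B_0-B_n)$, and its Theorems 1 and 2 give $\widehat B_0-B_n\to0$. Here $A_n$ is the Gram matrix of the $S^{-1}-\Pi_i$, divided by $p$. Lemma A2 keeps $\operatorname{dist}(S^{-1},\mathcal V)^2/p$ away from zero in probability, so $A_n^{-1}=O_P(1)$. For that estimator the probability in the theorem thus tends to zero, and it can be admissible for only finitely many $n$. □
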